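# On the Hölder exponents of subregularity of the optimality mapping in calculus of variations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a weak local minimizer of a Mayer problem with initial/terminal constraints and unconstrained control. Osmolovskii and Veliov proved Lipschitz subregularity of the Pontryagin optimality mapping, in $L^2$ and in $L^\infty$, under the strict Mangasarian-Fromovitz condition and coercivity. We determine what remains of these estimates under the ordinary Mangasarian-Fromovitz condition and quadratic growth. For problems with data of class $C^{3,1}$ and a piecewise Lipschitz optimal control, the set of possible values of the best Hölder exponent in $L^r$, $2\le r\le\infty$, is exactly

$$\Big[\frac1r,\ \frac{r+2}{3r+2}\Big]\cup\Big\{\frac12,\ 1\Big\}.$$

In this class the exponent is $1$ if and only if every Lagrange multiplier is coercive. It is $1/r$ as soon as one multiplier violates the Legendre condition, and then no estimate holds in $L^\infty$ with any modulus of continuity. The class $C^{3,1}$ cannot be replaced with $C^{3,\sigma}$, $\sigma<1$. Examples show that the order $1/r$ also occurs for global minimizers of perturbed problems and for the Euler discretization.

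**Keywords:** optimal control, Mayer's problem, Hölder subregularity, non-unique multipliers, Legendre condition

**AMS Classification:** 49K40, 90C31

## 1 Introduction

We study the effect of disturbances on the optimality system of the Mayer problem

$$\text{minimize}\quad \varphi_0(q),\qquad q:=(x(0),x(1)), \tag{1}$$

subject to

$$\dot x(t)=h(x(t),u(t)),\quad t\in[0,1],\qquad \psi(q)=0,\qquad \varphi(q)\le0, \tag{2}$$

where $h:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$, $\psi:\mathbb R^{2n}\to\mathbb R^s$ and $\varphi=(\varphi_1,\dots,\varphi_k):\mathbb R^{2n}\to\mathbb R^k$. Write $w=(x,u)$, collect the dual variables in $\lambda=(p,\beta,\alpha)$, and put

$$H(w,p)=p\,h(w),\qquad l(q,\lambda)=\varphi_0(q)+\beta\psi(q)+\alpha\varphi(q).$$

The disturbed local Pontryagin principle is the inclusion

$$z:=\begin{pmatrix}\pi\\ \nu\\ \rho\\ \eta\\ \mu\\ \xi\end{pmatrix}\in\mathcal F(w,\lambda):=\begin{pmatrix}\dot p+H_x(w,p)\\ (p(0),-p(1))+l_q(q,\lambda)\\ H_u(w,p)\\ h(w)-\dot x\\ \psi(q)\\ \varphi(q)-N_{\mathbb R^k_+}(\alpha)\end{pmatrix}. \tag{3}$$

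Its last line means that $\alpha\ge0$, $\varphi(q)\le\xi$ and $\alpha(\varphi(q)-\xi)=0$. For a weak local minimizer $\hat w=(\hat x,\hat u)$, let $\Lambda=\{\lambda:0\in\mathcal F(\hat w,\lambda)\}$ be the set of multipliers.

Osmolovskii and Veliov [16, Theorems 4.3 and 4.4] proved that the *optimality mapping* $\mathcal F$ is strongly metrically subregular. That is, solutions of (3) with $w$ close to $\hat w$ deviate from the reference one by at most a constant times the norm of $z$. Here $u$ and $\rho$ are measured either both in $L^2$ or both in $L^\infty$. The assumptions are the strict Mangasarian-Fromovitz condition, under which $\Lambda$ is a single point, and coercivity of the second variation on the critical cone. The surveys [12, 17] present the theory under the same assumptions. Earlier Lipschitz estimates, under coercivity on a subspace, were obtained in [6, 7].

Multipliers need not be unique when several endpoint inequalities are active, for instance when the largest of several integrals is minimized. The natural hypotheses are then the ordinary Mangasarian-Fromovitz condition and quadratic growth of the cost. Under these hypotheses we ask for the best Hölder exponent $\theta_r$ in the subregularity estimate, with $u$ and $\rho$ measured in $L^r$, $2\le r\le\infty$. For data of class $C^{3,1}$ and piecewise Lipschitz $\hat u$, the answer is as follows (Theorem 4.2).

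| Multipliers in $\Lambda$ | Exponent |
|---|---|
| all are coercive | $\theta_r=1$ |
| all are strictly Legendre, not all are coercive | $\theta_r=1/2$ |
| all are Legendre, not all strictly | $1/r\le\theta_r\le (r+2)/(3r+2)$ |
| at least one is not Legendre | $\theta_r=1/r$ |

Every value allowed by the table occurs (Theorem 5.1). Thus the possible exponents are $1/2$ and $1$ in $L^2$, while in $L^\infty$ they form the set $[0,1/3]\cup\{1/2,1\}$. The gaps depend on smoothness. The bound $(r+2)/(3r+2)$ fails for data of class $C^{3,\sigma}$ with any $\sigma<1$, and for $C^2$ data all values in $[1/r,1]$ occur.

The upper bounds for $\theta_r$ hold for each individual problem and do not require quadratic growth. In particular, for such data the coercivity assumed in [16] is necessary for an estimate with any exponent above $1/2$.

Several related facts are known in mathematical programming. In finite dimensions, strong subregularity of the Karush-Kuhn-Tucker mapping at a minimizer is characterized by the strict Mangasarian-Fromovitz condition and coercivity, see [5, Section 7]. Lipschitz estimates with non-unique multipliers are due to Robinson [19] and to Hager and Gowda [9]. Their failure is described by critical multipliers [11, 13]. Estimates of order $1/2$ under weaker second order conditions are given in [3, 8]. Quadratic growth implies, under a constraint qualification, that the stationary point is isolated [1] and that the subdifferential is strongly subregular [4]. Our $L^2$ estimates are two-norm versions of these facts.

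In optimal control, non-unique multipliers are standard in second order conditions [14, 15] and appear in expansions of the value function [2]. Wachsmuth [21] showed that in infinite dimensions a second order sufficient condition does not ensure existence of perturbed solutions.

The contribution of the present paper is the lower bounds for the error and the resulting exact set of exponents. The last two rows of the table come from variations of the control that concentrate near one instant of time, so they have no finite-dimensional counterpart.

Section 2 contains definitions and auxiliary results. Upper estimates for the error are proved in Section 3 and lower bounds in Section 4. Section 5 determines the set of exponents and gives examples concerning global minimizers.

## 2 Preliminaries

### 2.1 Subregularity of order θ

Let $\|x\|_{1,1}=|x(0)|+\|\dot x\|_1$. In $\mathcal W=W^{1,1}\times L^\infty$ we use the two norms

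$$\|w\|=\|x\|_{1,1}+\|u\|_\infty,\qquad \|w\|'=\|x\|_{1,1}+\|u\|_2 .$$

The dual variables are row vectors and belong to $\mathcal M=W^{1,1}\times\mathbb R^s\times\mathbb R^k$, with $\|\lambda\|=\|p\|_{1,1}+|\beta|+|\alpha|$. Disturbances are measured by

$$\|z\|_{(r)}=\|\pi\|_1+|\nu|+\|\rho\|_r+\|\eta\|_1+|\mu|+|\xi| .$$

For $r=\infty$, fractions involving $r$ are understood as limits. The letters $c$ and $C$ denote positive constants that may change from line to line.

Let $\hat q=(\hat x(0),\hat x(1))$ and $I=\{i\ge1:\varphi_i(\hat q)=0\}$. The next assumption is in force throughout the paper.

**Assumption 2.1** The data $h,\varphi_0,\psi,\varphi$ are of class $C^2$, and $\hat w$ is a local minimizer of (1)–(2) in the norm $\|\cdot\|$. Moreover, the Mangasarian-Fromovitz condition holds: the only $\lambda\in\mathcal M$ with $\alpha\ge0$, $\alpha_i=0$ for $i\notin I$, and

$$\dot p+p\,h_x(\hat w)=0,\qquad p\,h_u(\hat w)=0,\qquad (p(0),-p(1))+\beta\psi'(\hat q)+\alpha\varphi'(\hat q)=0$$

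is $\lambda=0$.

By [16, Remark 3.1 and Lemma 4.1], this is the usual constraint qualification for (1)–(2) as a problem in $\mathcal W$. Hence $\Lambda\ne\emptyset$. The following assumption is used only where it is mentioned.

**Assumption 2.2** (*Quadratic growth*) There is $c>0$ such that $\varphi_0(q)-\varphi_0(\hat q)\ge c(\|w-\hat w\|')^2$ for all admissible $w$ with $\|w-\hat w\|$ sufficiently small.

**Definition 2.1** Let $r\in[2,\infty]$ and $\theta\in[0,1]$. The mapping $\mathcal F$ is *subregular of order $\theta$ in $L^r$* if there exist $a,b,\kappa>0$ such that the relations $z\in\mathcal F(w,\lambda)$, $\|w-\hat w\|\le a$, $\|z\|_{(r)}\le b$ imply

$$\|x-\hat x\|_{1,1}+\|u-\hat u\|_r+\operatorname{dist}(\lambda,\Lambda)\le\kappa\|z\|_{(r)}^{\theta}. \tag{4}$$

The supremum of such $\theta$ is denoted by $\theta_r$.

For a one-point set $\Lambda$, $\theta=1$ and $r\in\{2,\infty\}$, these are the estimates of [16]. Lemma 2.1 below shows that $\theta=0$ is always possible.

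We call $(w,\lambda,z)$ an *$(a,b)$-solution* if (3) holds, $\|w-\hat w\|\le a$ and $\|z\|_{(1)}\le b$. We always take $a,b\le1$, and we write

$$\Delta w=w-\hat w,\qquad d=\|\Delta w\|',\qquad \chi=\|\eta\|_1+|\mu|+|\xi| .$$

### 2.2 The set of multipliers

**Lemma 2.1** *The set $\Lambda$ is the convex hull of finitely many points. If $a$ and $b$ are sufficiently small, then for every $(a,b)$-solution we have $\alpha_i=0$ for $i\notin I$, and there exists $\bar\lambda=(\bar p,\bar\beta,\bar\alpha)\in\Lambda$ such that*

$$\bar\alpha_i=0\ \text{ whenever }\ \alpha_i=0,\qquad \|\lambda-\bar\lambda\|\le C(d+\|z\|_{(1)}). \tag{5}$$

**Proof.** The first three components of $\mathcal F$ have the form $T_w\lambda+g_w$, where $T_w:\mathcal M\to L^1\times\mathbb R^{2n}\times L^1$ is linear and bounded and $g_w=(0,\varphi_0'(q),0)$. With $T=T_{\hat w}$ and $g=g_{\hat w}$ we have $\|T_w-T\|+\|g_w-g\|\le Cd$.

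For $J\subset I$ let

$$\mathcal M_J=\{\lambda\in\mathcal M:\ \alpha\ge0,\ \alpha_i=0\text{ for }i\notin J\},\qquad \Lambda_J=\{\lambda\in\mathcal M_J:\ T\lambda+g=0\},$$

so that $\Lambda=\Lambda_I$. We claim that for $\lambda\in\mathcal M_J$

$$\begin{aligned}&\|\lambda\|\le C\|T\lambda\|,\\ &\operatorname{dist}(\lambda,\Lambda_J)\le C\|T\lambda+g\|&&\text{if }\Lambda_J\neq\emptyset,\\ &\|T\lambda+g\|\ge c&&\text{if }\Lambda_J=\emptyset.\end{aligned} \tag{6}$$

Let $\mathcal M^0$ be the finite-dimensional subspace defined by $\dot p+p\,h_x(\hat w)=0$. On the polyhedral cone $\mathcal M_J\cap\mathcal M^0$, the first inequality follows from the Mangasarian-Fromovitz condition and the second from Hoffman's lemma [10]. The third holds because the finitely generated cone $T(\mathcal M_J\cap\mathcal M^0)$ is closed.

An arbitrary $\lambda\in\mathcal M_J$ is moved into $\mathcal M_J\cap\mathcal M^0$ by replacing $p$ with the solution of the adjoint equation that has the same initial value. The displacement is at most $C\|\dot p+p\,h_x(\hat w)\|_1$, and the function under this norm is the first component of both $T\lambda$ and $T\lambda+g$. This proves (6). In particular, $\Lambda$ is a bounded polyhedron in $\mathcal M^0$.

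Now consider an $(a,b)$-solution with small $a,b$. For $i\notin I$ we have $\varphi_i(q)<\xi_i$, so $J:=\{i:\alpha_i>0\}\subset I$. The first inequality in (6) gives $\|\lambda\|\le C(1+a\|\lambda\|)$, hence $\|\lambda\|\le C$. Therefore $\|T\lambda+g\|\le C(d+\|z\|_{(1)})$. The third inequality shows that $\Lambda_J\ne\emptyset$, and the second gives (5). □

### 2.3 Second order conditions

Let $\mathcal H$ be the space of $\delta w\in W^{1,1}\times L^2$ satisfying $\delta\dot x=h'(\hat w)\delta w$. It is a Hilbert space with coordinates $(\delta x(0),\delta u)\in\mathbb R^n\times L^2$, and its norm is equivalent to $\|\cdot\|'$. Weak convergence in $\mathcal H$ implies uniform convergence of $\delta x$. With $\delta q=(\delta x(0),\delta x(1))$, the critical cone is

$$K=\{\delta w\in\mathcal H:\ \psi'(\hat q)\delta q=0,\ \ \varphi_i'(\hat q)\delta q\le0\ \text{ for } i\in I\cup\{0\}\}.$$

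For any $\lambda\in\Lambda$ we have $l_q(\hat q,\lambda)\delta q=0$ on $\mathcal H$, and therefore

$$K=\{\delta w\in\mathcal H:\ \psi'(\hat q)\delta q=0,\ \ \varphi_i'(\hat q)\delta q\le0,\ \ \alpha_i\varphi_i'(\hat q)\delta q=0\ \text{ for } i\in I\}. \tag{7}$$

For $\lambda\in\Lambda$ and $\delta w\in W^{1,1}\times L^2$ put

$$\Omega_\lambda(\delta w)=\langle l_{qq}(\hat q,\lambda)\delta q,\delta q\rangle+\int_0^1\langle H_{ww}(\hat w,p)\delta w,\delta w\rangle\,dt .$$

The associated symmetric bilinear form is written $\Omega_\lambda(\cdot,\cdot)$. We also put

$$G_\lambda(t,v)=H(\hat x(t),v,p(t)),$$

and denote the derivatives of $G_\lambda$ in $v$ by primes. Note that $\hat x$ and $p$ are Lipschitz continuous.

Let $\Gamma$ be the support of the image of the Lebesgue measure under $t\mapsto(t,\hat u(t))$. This is the closure in measure of the graph of $\hat u$, in the sense of Dubovitskii and Milyutin. It is the smallest compact set containing $(t,\hat u(t))$ for a.e. $t$. In particular, $G'_\lambda=0$ on $\Gamma$.

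**Definition 2.2** A multiplier $\lambda\in\Lambda$ is *coercive* if $\Omega_\lambda(\delta w)\ge c(\|\delta w\|')^2$ on $K$ for some $c>0$. It is *Legendre* (*strictly Legendre*) if $G''_\lambda$ is positive semidefinite (positive definite) at every point of $\Gamma$.

The last two properties are the usual Legendre and strengthened Legendre conditions. We shall use three known results.

**Proposition 2.1** *(i) For every $w$ close to $\hat w$ in $\mathcal W$ there is an admissible $\tilde w$ with*

$$\|\tilde w-w\|\le C\big(\|h(w)-\dot x\|_1+|\psi(q)|+|\varphi(q)^+|\big).$$

*(ii) For every $\delta w\in K$ we have $\max_{\lambda\in\Lambda}\Omega_\lambda(\delta w)\ge0$.*

*(iii) There exist $\lambda^+\in\Lambda$ and $a_0>0$ such that $G_{\lambda^+}(t_*,v)\ge G_{\lambda^+}(t_*,v_*)$ whenever $(t_*,v_*)\in\Gamma$ and $|v-v_*|\le a_0$.*

Claim (i) is Robinson's stability theorem [18]. Claim (ii) is the second order necessary condition, see [14] and [3, Section 3.2]. It is usually stated for $\delta w\in K\cap\mathcal W$. This set is dense in $K$, because the finite rank operator $\delta w\mapsto\delta q$ has the same range on $\mathcal H$ and on its dense subspace $\mathcal H\cap\mathcal W$. Claim (iii) is the Pontryagin principle [20, Chapter 6] for (1)–(2) with the added constraint $|u-\hat u(t)|\le a_0$, as in [16, Subsection 4.3]. The multiplier of the cost is non-zero by the Mangasarian-Fromovitz condition.

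**Lemma 2.2** *A coercive multiplier is strictly Legendre.*

**Proof.** Let $\Omega_\lambda(\delta w)\ge c\|\delta u\|_2^2$ on $K$. If the claim fails, there are a unit vector $e$ and a set $E$ of positive measure on which $\langle G''_\lambda(t,\hat u(t))e,e\rangle\le c/2$. Consider the $\delta w\in\mathcal H$ for which $\delta q=0$ and $\delta u$ is parallel to $e$ and vanishes outside $E$. They form an infinite-dimensional subspace contained in $K$. Along an orthonormal sequence in it, $\delta x\to0$ uniformly. Hence $\limsup\Omega_\lambda\le c/2$, a contradiction. □

The next lemma produces a critical multiplier in the sense of [11]. Its proof uses the quadratic penalization of the multiplier that underlies augmented Lagrangians.

**Lemma 2.3** *Let all multipliers be strictly Legendre, and let some $\lambda_0\in\Lambda$ be not coercive. Then there exist $\lambda\in\Lambda$ and $y\in K\setminus\{0\}$ such that*

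$$\Omega_\lambda(y)=0,\qquad \Omega_\lambda(y,\tilde y)\ge0\quad\forall\,\tilde y\in K. \tag{8}$$

**Proof.** Each $\Omega_\lambda$ is the sum of a form that is coercive on $\mathcal H$ and a weakly sequentially continuous form. Fix a Euclidean norm on the span of $\Lambda$ and define

$$M_i(y)=\max_{\lambda\in\Lambda}\big(\Omega_\lambda(y)-i\,|\lambda-\lambda_0|^2\big),\qquad i=0,1 .$$

The functions $\Omega_{\lambda_0}$, $M_0$, $M_1$ are weakly sequentially lower semicontinuous.

Let $P$ be either $\Omega_{\lambda_0}$ or $M_0$. If $P$ is non-negative but not coercive on $K$, then it has a non-zero minimizer on $K$. Indeed, take unit vectors $y_j\in K$ with $P(y_j)\to0$ and $y_j\rightharpoonup y$. Then $y\in K$ and $P(y)=0$. Moreover $y\ne0$, since otherwise $\liminf P(y_j)\ge\liminf\Omega_{\lambda_0}(y_j)>0$.

If $\Omega_{\lambda_0}\ge0$ on $K$, this proves (8) with $\lambda=\lambda_0$. So let $\Omega_{\lambda_0}(y_0)<0$ for some $y_0\in K$. We show that $M_0$ or $M_1$ has a non-zero minimizer on $K$.

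By Proposition 2.1(ii), $M_0$ has one unless it is coercive on $K$. If it is coercive, then $M_1\ge M_0-C$ attains its minimum on $K$. For small $\tau>0$,

$$M_1(\tau y_0)\le\tau^2\Omega_{\lambda_0}(y_0)+\max_{\lambda\in\Lambda}\big(C\tau^2|\lambda-\lambda_0|-|\lambda-\lambda_0|^2\big)\le\tau^2\Omega_{\lambda_0}(y_0)+C\tau^4<0 .$$

Since $M_1(0)=0$, the minimizer is non-zero.

Let $y\neq0$ minimize $M_i$ on $K$, and let $\Lambda(y)$ be the convex compact set on which the maximum defining $M_i(y)$ is attained. The formula for the directional derivative of a maximum gives

$$\max_{\lambda\in\Lambda(y)}\Omega_\lambda(y,\tilde y-y)\ge0\quad\forall\,\tilde y\in K.$$

By the minimax theorem, one $\lambda\in\Lambda(y)$ serves for all $\tilde y\in K$. Since $K$ is a cone, this is (8). □

## 3 Subregularity with non-unique multipliers: upper estimates

With a disturbance $z$ we associate the linear functional

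$$\zeta(\delta w)=\nu\,\delta q+\int_0^1(\pi\,\delta x+\rho\,\delta u)\,dt .$$

**Lemma 3.1** *For every $\varepsilon>0$ there exist $a,b>0$ such that every $(a,b)$-solution satisfies, with $\bar\lambda$ from Lemma 2.1,*

$$|\zeta(\Delta w)-\Omega_{\bar\lambda}(\Delta w)|\le\varepsilon d^2+C(d+\|z\|_{(1)})\chi, \tag{9}$$

$$|2(\varphi_0(q)-\varphi_0(\hat q))-\Omega_{\bar\lambda}(\Delta w)|\le\varepsilon d^2+C\chi. \tag{10}$$

**Proof.** Let $L(w,\lambda)=l(q,\lambda)+\int_0^1p\,(h(w)-\dot x)\,dt$. Integration by parts gives $L_w(w,\lambda)=\zeta$ and $L_w(\hat w,\bar\lambda)=0$. Also $L(\hat w,\bar\lambda)=\varphi_0(\hat q)$. By Taylor's formula, each of the numbers

$$L_w(w,\bar\lambda)\Delta w\qquad\text{and}\qquad 2\big(L(w,\bar\lambda)-\varphi_0(\hat q)\big)$$

differs from $\Omega_{\bar\lambda}(\Delta w)$ by at most $\varepsilon d^2/2$ if $a$ is small. This is uniform in $\bar\lambda\in\Lambda$.

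Both $\alpha$ and $\bar\alpha$ vanish outside $J=\{i:\alpha_i>0\}$, and for $i\in J$ we have $\varphi_i(q)=\xi_i$ and $\varphi_i(\hat q)=0$. Hence $|L(w,\bar\lambda)-\varphi_0(q)|\le C\chi$, which proves (10). Furthermore,

$$\begin{aligned}\zeta(\Delta w)-L_w(w,\bar\lambda)\Delta w={}&\int_0^1(p-\bar p)\big(h'(w)\Delta w-\Delta\dot x\big)dt\\&+(\beta-\bar\beta)\psi'(q)\Delta q+\sum_{i\in J}(\alpha_i-\bar\alpha_i)\varphi_i'(q)\Delta q .\end{aligned}$$

The factors multiplying the components of $\lambda-\bar\lambda$ differ from $\eta$ (in $L^1$), $\mu$ and $\xi_i$ by at most $Cd^2$. By (5), the right-hand side is bounded by $C(d+\|z\|_{(1)})(\chi+d^2)$. This gives (9) for small $a,b$. □

**Theorem 3.1** *Let $r\in[2,\infty]$.*

*(i) Let Assumption 2.2 hold and let $r_0\in[1,2]$. For sufficiently small $a,b$, every $(a,b)$-solution satisfies*

$$d\le C\big(\|\pi\|_1+|\nu|+\|\rho\|_{r_0}^{r_0/2}+\chi^{1/2}\big),\qquad\|\Delta u\|_r\le d^{2/r}. \tag{11}$$

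*In particular, $\mathcal F$ is subregular of order $1/r$ in $L^r$.*

*(ii) If Assumption 2.2 holds and all multipliers are strictly Legendre, then $\mathcal F$ is subregular of order $1/2$ in $L^r$.*

*(iii) If all multipliers are coercive, then $\mathcal F$ is subregular of order $1$ in $L^r$.*

**Proof.** (i) The second inequality in (11) follows from $\|\Delta u\|_\infty\le1$. By Proposition 2.1(i), there is an admissible point at distance at most $C\chi$ from $w$. Applying Assumption 2.2 to it, we get $\varphi_0(q)-\varphi_0(\hat q)\ge cd^2-C\chi$. Then (9), (10) with small $\varepsilon$, and Hölder's inequality give

$$cd^2\le\zeta(\Delta w)+C\chi\le C(\|\pi\|_1+|\nu|)\,d+\|\rho\|_{r_0}\,d^{\,2-2/r_0}+C\chi .$$

Young's inequality yields the first inequality in (11). In particular, $d\le C\|z\|_{(2)}^{1/2}$. The multipliers are estimated by (5).

(ii) The equation $H_u(w,p)=\rho$ and (5) imply

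$$|G'_{\bar\lambda}(t,u(t))|\le|\rho(t)|+C(d+\|z\|_{(1)})\quad\text{a.e.} \tag{12}$$

Since $\Lambda\times\Gamma$ is compact, the matrices $G''_{\bar\lambda}(t,v)$ are uniformly positive definite for $|v-\hat u(t)|\le a$, if $a$ is small. So the left-hand side of (12) is at least $c|\Delta u(t)|$, and

$$\|\Delta u\|_r\le C(d+\|z\|_{(r)}). \tag{13}$$

It remains to use $d\le C\|z\|_{(2)}^{1/2}$ and (5).

(iii) By Lemma 2.2, inequality (13) holds in this case too. So it suffices to prove that $d\le C\|z\|_{(2)}$.

The element of $\mathcal H$ with coordinates $(\Delta x(0),\Delta u)$ differs from $\Delta w$ by at most $C(\chi+d^2)$ in the norm $\|\cdot\|'$. It violates the finitely many linear constraints defining $K$ by at most $C(\chi+d^2)$; for $i=0$ this follows from (10). By Hoffman's lemma there is $\delta w\in K$ with $\|\delta w-\Delta w\|'\le C(\chi+d^2)$.

The coercivity constant can be chosen the same for all multipliers, since $\Lambda$ has finitely many vertices. Hence

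$$\Omega_{\bar\lambda}(\Delta w)\ge cd^2-C(\chi+d^2)^2 .$$

For small $\varepsilon$ and $a$, inequality (9) now gives $d^2\le C(d\,\|z\|_{(2)}+\|z\|_{(2)}^2)$, which completes the proof. □

## 4 Lower bounds

### 4.1 Necessity of coercivity

We use two ways of producing solutions of (3). The first moves along a critical direction.

**Proposition 4.1** *Let all multipliers be strictly Legendre, but not all coercive. Then there exist $\delta w\in\mathcal W\setminus\{0\}$ and, for small $\tau>0$, elements $\lambda_\tau$ and $z_\tau\in\mathcal F(\hat w+\tau\delta w,\lambda_\tau)$ with $\|z_\tau\|_{(\infty)}=o(\tau)$. If the second derivatives of the data are locally Lipschitz, then $\|z_\tau\|_{(\infty)}\le C\tau^2$.*

**Proof.** Take $\lambda$ and $\delta w:=y$ from Lemma 2.3. All derivatives below are evaluated at $(\hat w,\lambda)$. By (7), (8) and Farkas' lemma, there exist $\delta\beta$ and $\delta\alpha$ such that

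$$\Omega_\lambda(\delta w,\tilde w)+(\delta\beta\,\psi'+\delta\alpha\,\varphi')\tilde q=0\quad\forall\,\tilde w\in\mathcal H, \tag{14}$$

where $\delta\alpha_i=0$ for $i\notin I$, and $\delta\alpha_i\ge0$ if $\alpha_i=0$. The choice $\tilde w=\delta w$ shows that $\delta\alpha_i\varphi_i'\delta q=0$ for every $i$. Therefore

$$\varphi(\hat q)+\tau\varphi'\delta q\in N_{\mathbb R^k_+}(\alpha+\tau\delta\alpha)\quad\text{for small }\tau>0. \tag{15}$$

Put $(g_0,g_1)=(l_{qq}\delta q)^\top+\delta\beta\,\psi'+\delta\alpha\,\varphi'$, and define $\delta p$ by

$$\delta\dot p+\delta p\,h_x+(H_{xw}\delta w)^\top=0,\qquad\delta p(1)=g_1 .$$

After integration by parts, (14) becomes

$$(g_0+\delta p(0))\,\tilde x(0)+\int_0^1\big(\delta p\,h_u+(H_{uw}\delta w)^\top\big)\tilde u\,dt=0 .$$

Thus $\delta p(0)=-g_0$ and $\delta p\,h_u+(H_{ux}\delta x+H_{uu}\delta u)^\top=0$. Since $\lambda$ is strictly Legendre, $\delta u\in L^\infty$.

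Set $\lambda_\tau=\lambda+\tau(\delta p,\delta\beta,\delta\alpha)$. We have shown that the first five components of $\mathcal F(\hat w+\tau\delta w,\lambda_\tau)$ vanish at $\tau=0$ together with their first derivatives in $\tau$. By (15), the sixth component of $z_\tau$ can be taken as $\varphi(\hat q+\tau\delta q)-\varphi(\hat q)-\tau\varphi'\delta q$. Both estimates follow from Taylor's formula. □

The second way starts from an arbitrary control. Fix $\lambda=(p,\beta,\alpha)\in\Lambda$, and put $\Phi(x,p,u)=(h(x,u),-p\,h_x(x,u))$ and

$$D(u)=\max_{t\in[0,1]}\Big|\int_0^t\big(\Phi(\hat x,p,u)-\Phi(\hat x,p,\hat u)\big)\,dt'\Big| .$$

**Lemma 4.1** *If $\|u-\hat u\|_\infty\le1$ and $D(u)$ is sufficiently small, then $u$ is the control of a solution of (3) with $\pi=0$, $\eta=0$ and*

$$\|x-\hat x\|_{1,1}\le C\|u-\hat u\|_1,\qquad\|z\|_{(r)}\le\|G'_\lambda(\cdot,u(\cdot))\|_r+CD(u)\quad\forall\, r\in[2,\infty]. \tag{16}$$

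**Proof.** Let $(x,\tilde p)$ solve $\frac{d}{dt}(x,\tilde p)=\Phi(x,\tilde p,u)$ with initial value $(\hat x(0),p(0))$. By Gronwall's inequality, the solution exists on $[0,1]$ and

$$\|x-\hat x\|_\infty+\|\tilde p-p\|_\infty\le CD(u)\le C\|u-\hat u\|_1 .$$

Take the dual variables $(\tilde p,\beta,\alpha)$, put $\xi=\varphi(q)-\varphi(\hat q)$, and define the other components of $z$ by (3). Then (16) follows. □

Let $\sigma_j:[0,1]\to\{-1,1\}$ be the Rademacher functions. We shall use the fact that

$$\max_{t\in[0,1]}\Big|\int_0^t\sigma_j\,g\,dt'\Big|\to0\quad\text{as }j\to\infty,\qquad\forall\,g\in L^1. \tag{17}$$

**Theorem 4.1** *Let $r\in[2,\infty]$. The mapping $\mathcal F$ is subregular of order $1$ in $L^r$ if and only if all multipliers are coercive.*

**Proof.** In view of Theorem 3.1(iii) and Proposition 4.1, it remains to exclude order $1$ when some multiplier is not strictly Legendre.

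The minimum over $\Gamma$ of the least eigenvalue of $G''_\lambda$ is continuous in $\lambda$. It is non-negative at $\lambda^+$ and non-positive at some multiplier, so it vanishes at some $\lambda\in\Lambda$. Hence there is a unit vector $e$ such that, for every $\varepsilon>0$, the set

$$E=\{t:\ |G''_\lambda(t,\hat u(t))e|\le\varepsilon\}$$

has positive measure $|E|$.

Put $u=\hat u+\tau\sigma_j\mathbf 1_E\,e$. By (17), we can choose $j=j(\tau)$ so that $D(u)=o(\tau)$. Lemma 4.1 gives solutions of (3) tending to $\hat w$ with

$$\|z\|_{(r)}\le\varepsilon\tau|E|^{1/r}+o(\tau),\qquad\|u-\hat u\|_r=\tau|E|^{1/r}.$$

Estimate (4) with $\theta=1$ would imply $\kappa\varepsilon\ge1$ for every $\varepsilon>0$, which is impossible. □

### 4.2 Concentrated variations of the control

In this subsection we require more regularity.

**Assumption 4.1** The data are of class $C^{3,1}$, that is, their third derivatives exist and are locally Lipschitz. The control $\hat u$ is Lipschitz on each open interval of a finite partition of $[0,1]$.

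Then for every $(t_*,v_*)\in\Gamma$ and every small $\delta>0$ there is an interval $E_\delta\subset[0,1]$ of length $\delta$, with endpoint $t_*$, on which $|\hat u(t)-v_*|\le C\delta$.

**Definition 4.1** The control $\hat u$ is *uniformly isolated* if there is $a_1>0$ such that

$$G'_\lambda(t_*,v)\ne0\quad\text{whenever}\quad\lambda\in\Lambda,\quad(t_*,v_*)\in\Gamma,\quad0<|v-v_*|\le a_1 .$$

The proof of the next lemma is a version of the classical variational argument for bifurcation of gradient mappings, due to Krasnosel'skii.

**Lemma 4.2** *If $\hat u$ is uniformly isolated, then $v_*$ is a local minimizer of $G_\lambda(t_*,\cdot)$ for all $\lambda\in\Lambda$ and $(t_*,v_*)\in\Gamma$. In particular, all multipliers are Legendre.*

**Proof.** We omit the argument $t_*$. Let $B$ be a closed ball centered at $v_*$ with radius less than $\min\{a_0,a_1\}$. By Proposition 2.1(iii), any $v\in B$ with $G_{\lambda^+}(v)=G_{\lambda^+}(v_*)$ is a critical point of $G_{\lambda^+}$, hence equals $v_*$. So for small $\varepsilon>0$ the set

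$$S=\{v\in B:\ G_{\lambda^+}(v)\le G_{\lambda^+}(v_*)+\varepsilon\}$$

is a compact neighborhood of $v_*$ contained in the interior of $B$.

Let $v$ minimize $G_\lambda$ on $S$. By the Fritz John multiplier rule, $\tau G'_\lambda(v)+(1-\tau)G'_{\lambda^+}(v)=0$ for some $\tau\in[0,1]$. Since $\tau\lambda+(1-\tau)\lambda^+\in\Lambda$, we conclude that $v=v_*$. □

**Proposition 4.2** *Let Assumption 4.1 hold, and let $\hat u$ be not uniformly isolated. Then for every $a\in(0,1]$ there exist $c,C>0$ and, for all small $\delta>0$, solutions of (3) such that*

$$\|w-\hat w\|\le a,\qquad\|z\|_{(\infty)}\le C\delta,\qquad\|u-\hat u\|_r=c\,\delta^{1/r}\quad\forall\,r\in[2,\infty].$$

**Proof.** Choose $\lambda\in\Lambda$, $(t_*,v_*)\in\Gamma$ and $v$ with $G'_\lambda(t_*,v)=0$ and $0<c:=|v-v_*|\le a/2$. Put $u=\hat u+(v-v_*)\mathbf 1_{E_\delta}$. Then $D(u)\le C\delta$. The function $G'_\lambda(t,u(t))$ vanishes outside $E_\delta$, and on $E_\delta$ it differs from $G'_\lambda(t_*,v)=0$ by at most $C\delta$. It remains to apply Lemma 4.1. □

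**Proposition 4.3** *Let Assumption 4.1 hold, let $\hat u$ be uniformly isolated, and let some $\lambda\in\Lambda$ be not strictly Legendre. Then for all small $\tau>0$ there exist solutions of (3) such that*

$$\|w-\hat w\|\le C\tau,\qquad\|z\|_{(r)}\le C\tau^{3+2/r},\qquad\|u-\hat u\|_r\ge\tfrac12\tau^{1+2/r}\quad\forall\,r\in[2,\infty].$$

**Proof.** By Lemma 4.2, there is $(t_*,v_*)\in\Gamma$ such that $R:=G''_\lambda(t_*,v_*)$ is singular and $v_*$ is a local minimizer of $G_\lambda(t_*,\cdot)$. Let $Q=G'''_\lambda(t_*,v_*)$. Minimality implies $Q(e,e,e)=0$ for all $e\in\ker R$. By polarization, $Q$ vanishes on $(\ker R)^3$.

Fix a unit vector $e\in\ker R$. The vector $Q(e,e,\cdot)$ is orthogonal to $\ker R$, so $Re_1+\frac12Q(e,e,\cdot)=0$ for some $e_1$. For the two vectors $v_\pm=\pm\tau e+\tau^2e_1$, Taylor's formula gives

$$|G'_\lambda(t_*,v_*+v_\pm)|\le C\tau^3. \tag{18}$$

Take $\delta=\tau^2$ and

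$$u=\hat u+(\tau\sigma_je+\tau^2e_1)\mathbf 1_{E_\delta}.$$

The lower bound for $\|u-\hat u\|_r$ is clear. For a.e. $t\in E_\delta$,

$$G'_\lambda(t,\hat u(t)+v_\pm)=\int_0^1G''_\lambda(t,\hat u(t)+\omega v_\pm)\,v_\pm\,d\omega ,$$

and the same identity holds with $(t_*,v_*)$ in place of $(t,\hat u(t))$. Since $G''_\lambda$ is locally Lipschitz in $(t,v)$, the two integrals differ by at most $C\delta\tau=C\tau^3$. With (18), this yields

$$\|G'_\lambda(\cdot,u(\cdot))\|_r\le C\tau^{3+2/r}.$$

The integrand in $D(u)$ vanishes outside $E_\delta$, and on $E_\delta$ it equals $\tau\sigma_j\Phi_u(\hat x,p,\hat u)e+O(\tau^2)$. By (17), we can choose $j=j(\tau)$ so that $D(u)\le C\tau^4$. Since $r\ge2$, we have $\tau^4\le\tau^{3+2/r}$, and Lemma 4.1 completes the proof. □

We can now state the main result of this section.

**Theorem 4.2** *Let Assumptions 2.1 and 4.1 hold, and let $r\in[2,\infty]$.*

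*(a) If all multipliers are coercive, then $\theta_r=1$.*

*(b) If all multipliers are strictly Legendre, but not all are coercive, then $\theta_r\le1/2$.*

*(c) If some multiplier is not strictly Legendre, then $\theta_r\le\dfrac{r+2}{3r+2}$.*

*(d) If some multiplier is not Legendre, then $\theta_r\le1/r$.*

*If Assumption 2.2 also holds, then equality holds in (b) and (d), and $\theta_r\ge1/r$ in (c).*

**Proof.** Claim (b) follows from Proposition 4.1. If $\hat u$ is not uniformly isolated, Proposition 4.2 gives $\theta_r\le1/r$. By Lemma 4.2, this proves (d). It also proves (c) for such $\hat u$, since $1/r\le(r+2)/(3r+2)$ for $r\ge2$. If $\hat u$ is uniformly isolated, (c) follows from Proposition 4.3. Claim (a) and the last assertion follow from Theorem 3.1. □

The same arguments tell exactly when the controls admit an $L^\infty$ estimate with some modulus of continuity.

**Corollary 4.1** *Under Assumptions 2.1, 2.2 and 4.1, the following are equivalent:*

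*(i) $\hat u$ is uniformly isolated;*

*(ii) there is $a>0$ such that $\|u_j-\hat u\|_\infty\to0$ for every sequence of solutions of (3) with $\|w_j-\hat w\|\le a$ and $\|z_j\|_{(\infty)}\to0$.*

*In particular, (ii) fails if some multiplier is not Legendre.*

**Proof.** If (i) fails, so does (ii), by Proposition 4.2. Let (i) hold and let $a\le a_1$ be small. By (11) and (12), $\|G'_{\bar\lambda_j}(\cdot,u_j(\cdot))\|_\infty\to0$. On the other hand, for each $\varepsilon\in(0,a]$ the function $|G'_\lambda(t_*,v)|$ has a positive minimum on the compact set defined by $\lambda\in\Lambda$, $(t_*,v_*)\in\Gamma$, $\varepsilon\le|v-v_*|\le a$. This gives (ii). The last claim follows from Lemma 4.2. □

## 5 Sharpness of the bounds

Our examples are built on the problem

$$\text{minimize }\ y\quad\text{subject to}\quad\int_0^1f_i(t,u(t))\,dt\le y,\quad i=1,2. \tag{19}$$

Its Mayer form is to minimize $x_4(1)$ subject to

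$$\dot x_i=f_i(x_3,u),\quad x_i(0)=0,\quad x_i(1)-x_4(1)\le0\quad(i=1,2),\qquad\dot x_3=1,\quad x_3(0)=0,\qquad\dot x_4=0 .$$

In each example the functions $f_i$ are at least of class $C^2$ and satisfy

$$\int_0^1f_i(t,0)\,dt=0,\qquad\partial_uf_i(t,0)=0,\qquad\max_{i}\int_0^1f_i(t,u(t))\,dt\ge\tfrac12\|u\|_2^2\quad\forall\,u\in L^\infty .$$

Then $\hat u=0$, $y=0$ is the unique solution. Admissible points near it satisfy $\|u\|_2^2\le2y$ and $\|\Delta x\|_{1,1}\le Cy$, so Assumption 2.2 holds.

The adjoint equations and transversality conditions give $p_1\equiv\alpha_1$, $p_2\equiv\alpha_2$, $p_4\equiv0$ and $\alpha_1+\alpha_2=1$, while $p_3$ and $\beta$ depend linearly on $\alpha$. The homogeneous system gives $\alpha_1+\alpha_2=0$ instead, so Assumption 2.1 holds. Thus $\Lambda$ is parametrized by the segment $\alpha\ge0$, $\alpha_1+\alpha_2=1$, and

$$G_\lambda(t,v)=\alpha_1f_1(t,v)+\alpha_2f_2(t,v)+p_3(t).$$

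### 5.1 The set of exponents

**Proposition 5.1** *Let $m=1$, $\gamma>0$, $f_1=u^2$ and $f_2=tu^2+|u|^{2+\gamma}$. Then for $r\in[2,\infty]$*

$$\theta_r=\begin{cases}\dfrac{r+\gamma}{r+r\gamma+\gamma}&\text{if }\gamma\le r,\\[3mm]\dfrac{r+\gamma-2}{r+r\gamma-2}&\text{if }\gamma\ge r.\end{cases} \tag{20}$$

**Proof.** Denote the right-hand side of (20) by $\theta$.

1\. We prove (4). Consider an $(a,b)$-solution with $a$, $b$ and $\varepsilon:=\|z\|_{(r)}$ small. System (3) gives

$$\|x_3-\hat x_3\|_\infty+\|p_1-\alpha_1\|_\infty+\|p_2-\alpha_2\|_\infty+|\alpha_1+\alpha_2-1|\le C\varepsilon .$$

Hence the equation $H_u=\rho$ implies

$$2\alpha_1|u|+\alpha_2\big(2t|u|+(2+\gamma)|u|^{1+\gamma}\big)\le|\rho|+C\varepsilon .$$

Since $|u|\le1$, the left-hand side is at least $(\alpha_1+\alpha_2)(t|u|+|u|^{1+\gamma})$. Therefore

$$\|tu\|_r\le C\varepsilon,\qquad\|u\|_{r(1+\gamma)}\le C\varepsilon^{1/(1+\gamma)}. \tag{21}$$

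We deduce that $\|u\|_r\le C\varepsilon^\theta$. For $r=\infty$ this is contained in (21), and for $\varepsilon=0$ it is trivial. For $\gamma\le r<\infty$, split $[0,1]$ at the point $\delta=\varepsilon^{r\gamma/(r+r\gamma+\gamma)}$ and use Hölder's inequality on $[0,\delta]$:

$$\|u\|_r\le C\varepsilon^{1/(1+\gamma)}\delta^{\gamma/(r+r\gamma)}+C\varepsilon/\delta\le C\varepsilon^\theta .$$

For $\gamma\ge r$, interpolate between (21) and the bound $\|u\|_2\le C\varepsilon^{1/2}$ from Theorem 3.1(i):

$$\|u\|_r\le\|u\|_2^{\omega}\,\|u\|_{r(1+\gamma)}^{1-\omega}\le C\varepsilon^\theta,\qquad\omega=\frac{2\gamma}{r+r\gamma-2}.$$

Since $\alpha\neq0$, we have $x_4(1)=x_i(1)-\xi_i$ for some $i\in\{1,2\}$. It follows that $\|\Delta x\|_{1,1}\le C(\varepsilon+\|u\|_2^2)$. Together with (5), this proves (4).

2\. We show that $\theta$ cannot be increased. Apply Lemma 4.1 with $\alpha=(0,1)$ and $u=\tau\mathbf 1_{[0,\delta]}$, where $\delta\le\tau^\gamma$ and $\tau\to0$. It gives

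$$\|u\|_r=\tau\delta^{1/r},\qquad\|z\|_{(r)}\le C\big(\tau^{1+\gamma}\delta^{1/r}+\tau^2\delta\big).$$

If $\gamma\le r$, take $\delta=\tau^\gamma$. Then $\|u\|_r=\tau^{1+\gamma/r}$ and $\|z\|_{(r)}\le C\tau^{1+\gamma+\gamma/r}$.

If $\gamma\ge r$, take $\delta=\tau^{r(\gamma-1)/(r-1)}\le\tau^\gamma$. Then $\|u\|_r=\tau^{(r+\gamma-2)/(r-1)}$ and $\|z\|_{(r)}\le C\tau^{(r+r\gamma-2)/(r-1)}$.

In both cases the ratio of the two exponents is $\theta$. □

**Theorem 5.1** *Let $r\in[2,\infty]$. The set of values of $\theta_r$ over all problems (1)–(2) satisfying Assumptions 2.1, 2.2 and 4.1 is*

$$\Big[\frac1r,\ \frac{r+2}{3r+2}\Big]\cup\Big\{\frac12,\ 1\Big\}. \tag{22}$$

*If $C^{3,1}$ is replaced in Assumption 4.1 with $C^{3,\sigma}$ for any $\sigma\in(0,1)$, then values outside (22) occur. If Assumption 4.1 is omitted, the set of values is $[1/r,1]$.*

**Proof.** By Theorem 4.2, all values belong to (22). The same theorem gives $\theta_r=1$ for $f_1=f_2=u^2$, and $\theta_r=1/r$ for $f_1=u^2$, $f_2=-u^2$.

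To obtain $1/2$, take $f_1=f_2=u^2$, add a state with $\dot x_5=u$, $x_5(0)=0$, and replace the second endpoint inequality with $x_2(1)-x_5(1)^2-x_4(1)\le0$. The three assumptions still hold, $G''_\lambda\equiv2$, and

$$\Omega_\lambda(\delta w)=2\|\delta u\|_2^2-2\alpha_2\Big(\int_0^1\delta u\,dt\Big)^2 .$$

For $\alpha_2=1$ this form vanishes at the critical direction with $\delta u\equiv1$. So case (b) of Theorem 4.2 applies.

The expression (20) is continuous in $\gamma$. It equals $(r+2)/(3r+2)$ at $\gamma=2$ and tends to $1/r$ as $\gamma\to\infty$. For $\gamma\ge2$ the data are of class $C^{3,1}$, so the remaining points of (22) occur.

As $\gamma$ runs through $(0,2)$, the expression (20) decreases strictly from $1$ to $(r+2)/(3r+2)$. The data are then of class $C^2$, and of class $C^{3,\sigma}$ if $\gamma\ge1+\sigma$. Together with Theorem 3.1(i), this proves the last two claims. □

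### 5.2 Lower bounds for global minimizers

As in [16], Definition 2.1 concerns all nearby solutions of (3). The following examples show that the loss of order persists when only global minimizers are considered. We write $A\asymp B$ if $cB\le A\le CB$.

**Example 5.1** (*Shift of one constraint*) Let $V(v)=\int_0^ve^{-1/\omega}\,d\omega$ for $v\ge0$, and take the $C^\infty$ functions

$$f_1=u^2,\qquad f_2=(t-1)u^2+V(u^2).$$

Replace the first constraint in (19) with $\int_0^1f_1\,dt\le y+\varepsilon$. We claim that for all small $\varepsilon>0$ optimal controls exist, and all of them satisfy

$$\|u\|_r\asymp\varepsilon^{1/r}\,|\ln\varepsilon|^{1/r-1/2},\qquad2\le r\le\infty. \tag{23}$$

For small $\tau>0$ put $u_\tau(t)=|\ln(\tau-t)|^{-1/2}$ if $t<\tau$, and $u_\tau(t)=0$ otherwise. The function

$$(1-\tau)f_1+f_2=(t-\tau)u^2+V(u^2)$$

is strictly convex in $u^2$ and attains its minimum exactly when $|u|=u_\tau(t)$. Set

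$$\varepsilon=\int_0^1(f_1-f_2)(t,u_\tau)\,dt,\qquad y_\tau=\int_0^1f_2(t,u_\tau)\,dt .$$

Both constraints are active at $(u_\tau,y_\tau)$. Adding them with the weights $1-\tau$ and $1$, we see that the optimal controls are exactly those with $|u|=u_\tau$.

Since $0\le V(u_\tau^2)\le\tau u_\tau^2$, we have $\varepsilon\asymp\|u_\tau\|_2^2\asymp\tau/|\ln\tau|$. By continuity in $\tau$, every small $\varepsilon>0$ arises in this way. Finally, $\|u_\tau\|_r\asymp\tau^{1/r}|\ln\tau|^{-1/2}$, which gives (23).

**Example 5.2** (*Euler discretization*) Let $f_1=u^2+4t-2$ and $f_2=(t-1)u^2$. On the mesh $t_j=j/N$, the Euler scheme for the Mayer form amounts to minimizing $y$ subject to

$$\sum_{j=0}^{N-1}u_j^2-2\le Ny,\qquad\sum_{j=0}^{N-1}(t_j-1)u_j^2\le Ny .$$

Adding the constraints gives $2Ny\ge\sum_jt_ju_j^2-2\ge-2$. The value $y=-1/N$ is attained exactly when $u_0=\pm1$ and $u_j=0$ for $j\ge1$. So the piecewise constant extension $u^N$ of any discrete optimal control satisfies

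$$\|u^N-\hat u\|_r=N^{-1/r}.$$

There is no uniform convergence, although the data and the solution are polynomial and Assumptions 2.1 and 2.2 hold.

**Example 5.3** (*Linear perturbations of the cost*) If $\rho$ is the only non-zero component of $z$, then (11) gives

$$\|u-\hat u\|_r\le C\|\rho\|_{r_0}^{\min\{r_0,2\}/r},\qquad1\le r_0\le\infty,\quad2\le r\le\infty. \tag{24}$$

So for such disturbances the Lipschitz estimate in $L^2$ holds under Assumptions 2.1 and 2.2 alone. We show that none of the exponents in (24) can be increased.

Let $m=2$ and $f_i=u_i^2$. Fix any small $a>0$ and let $\delta\to0$. Put $u_2=a\mathbf 1_{[0,\delta]}$. Put $u_1=u_2$ if $r_0\le2$, and $u_1\equiv a\delta^{1/2}$ if $r_0>2$. Set

$$\alpha=(1-\delta,\delta),\qquad\rho=(2\alpha_1u_1,\,2\alpha_2u_2).$$

Since $\|u_1\|_2=\|u_2\|_2$, we obtain a solution of (3) in which all other components of $z$ vanish. Its control is the unique optimal one for the cost $y-\int_0^1\rho u\,dt$. Indeed, on admissible pairs this cost is bounded below by the strictly convex functional $\int_0^1(\alpha_1u_1^2+\alpha_2u_2^2-\rho u)\,dt$, and the constructed control minimizes that functional and attains equality. At the same time,

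$$\|\rho\|_{r_0}\le C\delta^{1/\min\{r_0,2\}},\qquad\|u\|_r\ge a\,\delta^{1/r}.$$

## References

[1] M. Anitescu. Degenerate nonlinear programming with a quadratic growth condition. *SIAM J. Optim.*, **10**:1116–1135, 2000.

[2] J.F. Bonnans, L. Pfeiffer, and O.S. Serea. Sensitivity analysis for relaxed optimal control problems with final-state constraints. *Nonlinear Analysis*, **89**:55–80, 2013.

[3] J.F. Bonnans and A. Shapiro. *Perturbation Analysis of Optimization Problems.* Springer, 2000.

[4] N.H. Chieu, L.V. Hien, T.T.A. Nghia, and H.A. Tuan. Quadratic growth and strong metric subregularity of the subdifferential via subgradient graphical derivative. *SIAM J. Optim.*, **31**:545–568, 2021.

[5] R. Cibulka, A.L. Dontchev, and A.Y. Kruger. Strong metric subregularity of mappings in variational analysis and optimization. *J. Math. Anal. Appl.*, **457**:1247–1282, 2018.

[6] A.L. Dontchev and W.W. Hager. Lipschitzian stability in nonlinear control and optimization. *SIAM J. Control Optim.*, **31**:569–603, 1993.

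[7] A.L. Dontchev, W.W. Hager, A.B. Poore, and B. Yang. Optimality, stability, and convergence in nonlinear control. *Appl. Math. Optim.*, **31**:297–326, 1995.

[8] H. Gfrerer and D. Klatte. Lipschitz and Hölder stability of optimization problems and generalized equations. *Math. Program.*, **158**:35–75, 2016.

[9] W.W. Hager and M.S. Gowda. Stability in the presence of degeneracy and error estimation. *Math. Program.*, **85**:181–192, 1999.

[10] A.J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, **49**:263–265, 1952.

[11] A.F. Izmailov and M.V. Solodov. *Newton-Type Methods for Optimization and Variational Problems.* Springer, 2014.

[12] N.A. Jork, N.P. Osmolovskii, and V.M. Veliov. Strong metric (sub)regularity in optimal control. arXiv:2409.19452, 2024.

[13] D. Klatte. Upper Lipschitz behavior of solutions to perturbed $C^{1,1}$ programs. *Math. Program.*, **88**:285–311, 2000.

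[14] E.S. Levitin, A.A. Milyutin, and N.P. Osmolovskii. Conditions of high order for a local minimum in problems with constraints. *Russian Math. Surveys*, **33**(6):97–168, 1978.

[15] A.A. Milyutin and N.P. Osmolovskii. *Calculus of Variations and Optimal Control.* Amer. Math. Soc., 1998.

[16] N.P. Osmolovskii and V.M. Veliov. On the strong subregularity of the optimality mapping in mathematical programming and calculus of variations. *J. Math. Anal. Appl.*, **500**(1):125077, 2021. Statements are numbered as in ORCOS Research Report 2020-12, TU Wien.

[17] N.P. Osmolovskii and V.M. Veliov. Strong metric subregularity of the optimality mapping and second-order sufficient optimality conditions in extremal problems with constraints. arXiv:2411.09395, 2024.

[18] S.M. Robinson. Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems. *SIAM J. Numer. Anal.*, **13**:497–513, 1976.

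[19] S.M. Robinson. Generalized equations and their solutions, Part II: Applications to nonlinear programming. *Math. Programming Study*, **19**:200–221, 1982.

[20] R. Vinter. *Optimal Control.* Birkhäuser, 2000.

[21] G. Wachsmuth. Non-existence of perturbed solutions under a second-order sufficient condition. arXiv:2208.12115, 2022.
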